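# Instrumental Sets Without Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

The instrumental sets of Brito and Pearl read off a causal diagram whether given instruments identify a linear equation. We answer the same question for arbitrary mechanisms over finite domains, and we determine how strong the instruments can be. Up to constant factors, both answers are given by a minimum-cost flow along paths that may contain colliders. When all variables have on the order of $d$ states, each collider multiplies the sample size needed in the most favorable model by $d$. Instrumental sets are exactly the flows of cost zero.

## 1 Introduction

Instruments for several causes must satisfy two requirements. They must be unrelated to the error of the outcome, and they must move the causes in enough different ways. A causal diagram settles the first by d-separation, whatever the form of the mechanisms. This paper asks what it says about the second.

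For linear models, Brito and Pearl [4] gave an answer in terms of one unblocked path per cause, with restricted intersections. Trek separation [17] later gave the exact generic rank of every covariance submatrix, and the half-trek and cutset methods [11], [15] apply such path systems recursively. All of these results rely on linearity.

Without linearity, the second requirement is called *completeness* [16], and its quantitative form, the measure of ill-posedness, controls the error of estimation [3]. Both are normally assumed. Completeness is known to be typical in large families of distributions [2], but those families are not constrained by a diagram. For discrete diagrams, ranks of probability tables have been related to separating sets under additional nondegeneracy assumptions [6], [14], and small mediators are known to limit mutual information [10]. We know of no earlier result that determines the attainable strength of nonlinear instruments from the diagram.

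We provide one for every acyclic diagram over finite domains. The diagram and the domain sizes define a cost $\kappa$. If $\kappa=\infty$, the instruments never identify the outcome equation. Otherwise, after the domains of the variables other than the causes are enlarged by a constant factor, they identify it almost everywhere, and their greatest possible strength is of order $e^{-\kappa}$. So nonlinear mechanisms allow identification in diagrams where the linear method fails, but the instruments in those diagrams are necessarily weak.

## 2 Nonlinear Models and Identification

Let $G$ be a directed acyclic graph on a set $V$ of variables. Unobserved variables are included, and a bidirected arc is drawn as a hidden common parent. Variable $v$ has $d_v\ge2$ states, and $d(S)=\prod_{v\in S}d_v$. A *model* assigns an arbitrary table $P(v\mid \mathrm{pa}(v))$ to each node.

We are given a set $X\subseteq V$ of $k\ge1$ *causes* and a set $Z\subseteq V$ of *instruments*. Nodes outside $X$ are called *carriers*. The outcome, which need not be drawn, satisfies

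$$Y=f(X)+e,\qquad E[e\mid Z]=0,\tag{1}$$

with $f$ arbitrary. Conditioning variables are placed in both $X$ and $Z$, so the two sets may overlap.

Eq. (1) gives the linear system $E[Y\mid z]=\sum_xP(x\mid z)f(x)$. It determines $f$ if and only if the matrix $P(z,x)$ has full column rank, and we then call the model *complete*. The minors of this matrix are polynomials in the tables. Hence, if one model is complete, almost every model is.

The *strength* of the instruments is the smallest squared canonical correlation

$$\sigma^2=\min_{f\neq0}\frac{E\big[E[f(X)\mid Z]^2\big]}{E[f(X)^2]},$$

taken to be zero for incomplete models. If $\mathrm{Var}(e\mid Z)=1$, then $1/\sigma^2$ is the largest efficient asymptotic variance [5] of a contrast $\sum_x w(x)f(x)$ with $\sum_x w(x)^2/P(x)=1$. Without confounding, ordinary regression would give the value 1. Thus $1/\sigma^2$ is the factor by which the use of instruments inflates the sample size.

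A model is *$b$-balanced* if $1/b\le d(X)P(x)\le b$ for all $x$. This is the usual requirement that the density of the causes be bounded above and below.

## 3 Graph Background

A *trek* from $Z$ to $X$ is a pair of directed paths with a common top, the left one ending in $Z$ and the right one in $X$. Treks have *no sided intersection* if their left paths are disjoint and their right paths are disjoint. Such systems are flows in a doubled copy of the diagram [17]. We add to that network one edge per node, which lets a path turn at a collider.

**Definition 1** *Let $H$ be a diagram containing $Z$, and let $S$ be the set of causes in $H$. The network of $H$ has a source, a sink, four nodes $v_\alpha,v_\beta,v_\gamma,v_\delta$ for each $v$, and the following edges:*

1. *source $\to v_\alpha$ for $v\in Z$, and $i_\delta\to$ sink for $i\in S$;*
2. *$v_\alpha\to v_\beta$ (up through $v$) and $v_\gamma\to v_\delta$ (down through $v$), each of capacity $\log d_v$;*
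3. *$v_\beta\to u_\alpha$ and $u_\delta\to v_\gamma$ for every arrow $u\to v$;*
4. *$v_\beta\to v_\gamma$ (a top) and $v_\gamma\to v_\beta$ (a collider).*

*All other capacities are infinite. Collider edges cost 1 per unit of flow, and the other edges are free. A flow is* full *if its value is $\log d(S)$. We write $\mathrm{cost}(H)$ for the least cost of a full flow, or $\infty$ if there is none.*

A full flow saturates $i_\gamma\to i_\delta$ for each cause $i$ and sends all of that flow to the sink. In particular, no flow descends from a cause to its children.

## 4 Instrumental Variable Methods

In a linear model, $\mathrm{Cov}(Z,X)$ has rank $k$ almost everywhere if and only if there are $k$ treks from $Z$ to $X$ with no sided intersection [17]. This is the path condition of an instrumental set [4], in the form used by [11], [15].

Nonlinear mechanisms can do more. Consider

$$Z\to A\leftarrow U\to X,\qquad A\to X,\tag{2}$$

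where $A$ is binary and the other variables have $d=4^m$ states. Let $Z$ and $U$ be uniform. Let $A$ be the $(Z,U)$ entry of a Hadamard matrix with constant row and column sums. Put $X=U$ if $A=1$, and draw $X$ uniformly otherwise. Then $X$ is uniform, and orthogonality of the columns gives $\sigma^2=1/(4d)$.

So a single bit transmits a complete instrument for a cause with $d$ states. It does so through the blocked path $Z\to A\leftarrow U\to X$, at the price of a factor $d$. We will show that this trade governs all diagrams.

## 5 Instrumental Flows

A collider is useful only if its value can reach the instruments or the causes on which $f$ depends. We must therefore examine one subdiagram for each set of causes.

Call a node *linked* if it is joined to $Z\setminus X$ by a path, possibly empty, in which every arrow has a carrier as its tail. Arrows may be traversed in either direction.

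**Definition 2** *For $T\subseteq X$, let $G_T$ be obtained from $G$ by alternating the following steps until nothing changes:*

*(R1) delete all nodes that are not in $Z\cup T$ or ancestors of it;*

*(R2) delete all unlinked carriers and all arrows into unlinked causes.*

*The cost of $Z$ relative to $X$ is $\kappa=\max_{T\subseteq X}\mathrm{cost}(G_T)$.*

In $G_T$, every carrier is linked, every linked node retains all its parents from $G$, and every unlinked cause is a root. Every childless node belongs to $Z\cup T$. The number $\kappa$ is computed by $2^k$ minimum-cost flows.

**Theorem 1** *There is an integer $K=2^{O(k^2)}$, depending only on $k$, for which the following holds for every diagram and all domain sizes $d=(d_v)$. Let $d^+$ be the sizes obtained by multiplying $d_v$ by $K$ for each carrier $v$.*

*(i) If $\kappa=\infty$, no model with sizes $d$ is complete.*

*(ii) If $\kappa<\infty$, every $b$-balanced model with sizes $d$ or $d^+$ has $\sigma^2\le Ce^{-\kappa}$, where $C$ depends only on $G$ and $b$.*

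*(iii) If $\kappa<\infty$, almost every model with sizes $d^+$ is complete. Moreover, some 2-balanced model with these sizes has $\sigma^2\ge ce^{-\kappa}$, where $c>0$ depends only on $G$.*

When all sizes equal a common value $d$, integrality of flows gives $\kappa=\kappa_0\log d$. Here $\kappa_0\in\{0,1,\dots,\infty\}$ counts colliders and depends only on the diagram.

**Corollary 1** *Let each cause have $d>K^k$ states and each carrier $Kd$ states. Then $f$ is identified almost everywhere if and only if $\kappa_0<\infty$. In that case the greatest strength of a 2-balanced model is $\Theta(d^{-\kappa_0})$. Finally, $\kappa_0=0$ if and only if there are $k$ treks from $Z$ to $X$ with no sided intersection.*

The linear criterion is therefore the exact condition under which nonlinear instruments can remain strong as the number of states grows.

Three examples illustrate the parts of the statement.

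**Several colliders on one path.** Take $Z\to A\leftarrow U\to B\leftarrow U'\to X$, with $A\to X$ and $B\to X$. Let $A$ and $B$ have bounded size and the other variables size $d$. Then $\kappa=2\log d-O(1)$. The smallest trek cut is bounded here, as in (2), but the strength has order $d^{-2}$ rather than $d^{-1}$.

**The need for (R2).** Take $Z_1\to X_1\to X_2\to Z_2$ and $Z_3\to X_1\leftarrow U\to X_3$, with equal sizes. Every ancestral subdiagram containing $Z$ has a full flow. Yet $f=g(X_3)/P(X_2\mid X_1)$ satisfies $E[f\mid Z]=0$ whenever $E[g(X_3)]=0$. Definition 2 detects this with $T=\{X_3\}$.

**The need for $K>1$.** In (2), give $Z$ and $X$ size $d^2$, and give $A$ and $U$ size $d$. A full flow exists. But all rows $P(a,u\mid z)$ have the same $U$-marginal, so the rank is at most $d^2-d+1$.

In the most familiar setting, identification can be decided with no enlargement, and $\kappa$ has a closed form. The proof is in the appendix.

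**Proposition 1** *Suppose that the instruments are roots outside $X$, and that a further root $U\notin X$ is a parent of every node outside $Z\cup\{U\}$. Let $Z_T$ be the set of instruments that are ancestors of $T$.*

*(a) If $d_U\ge d(Z)d(X)$, almost every model is complete if and only if $d(T)\le d(Z_T)$ for all $T\subseteq X$.*

*(b) Suppose these inequalities hold, $d_U\ge d^k$, and all other sizes equal $d$. Then $\kappa=(k-r)\log d$, where $r$ is the largest number of disjoint directed paths from $Z$ to $X$.*

Sections 6 and 7 prove Theorem 1 and Corollary 1.

## 6 Preliminary Results

Throughout this section $H=G_T$, $S$ is its set of causes, and $N=d(S)$.

### 6.1 Reduction Lemma

**Lemma 1** *If $P$ is a complete model on $G$, there is a complete model $P'$ on $H$ with the same sizes. If $P$ is $b$-balanced, then $P'$ is $b'$-balanced and $\sigma^2(P)\le b'\sigma^2(P')$, where $b'$ depends only on $G$ and $b$.*

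**Proof:** It suffices to treat one step. For (R1), take the marginal model. This only restricts the functions $f$ under consideration.

For (R2), keep the tables of the linked nodes and make the unlinked causes independent and uniform. A carrier and its children are all linked or all unlinked. Summing out the unlinked carriers therefore gives $P(z,x)=\rho(x)P'(z,x)$ for some function $\rho$.

Order the causes topologically. The same factorization holds on each initial segment of the diagram, and adding one cause changes only the factor containing it. As in Tian and Pearl [18], it follows that

$$\rho(x)=\prod_{i\text{ unlinked}}d_i\,P(x_i\mid x_1,\dots,x_{i-1})>0.$$

So $P'$ is complete. If $P$ is $b$-balanced, then $1/B\le\rho\le B$ with $B=b^{2k}$, and $P'$ is $bB$-balanced.

For $f=g/\rho$ we have $\sum_xP(z,x)f(x)=\sum_xP'(z,x)g(x)$. Also $P(z)\ge P'(z)/B$ and $E_P[f^2]\ge E_{P'}[g^2]/B$. Hence $\sigma^2(P)\le B^2\sigma^2(P')$. □

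### 6.2 Labelings

A *labeling of height $L$* assigns integers $\alpha_v,\beta_v,\gamma_v,\delta_v\in[0,L]$ to each node of $H$ so that:

- $\alpha_v=0$ on $Z$, and $\delta_v=L$ on $S$;
- $\gamma_v\le\beta_v\le\gamma_v+1$;
- $\alpha_u\le\beta_v$ and $\gamma_v\le\delta_u$ whenever $u=v$ or $u\to v$.

Its *weight* is $W=\prod_v d_v^{\,\beta_v-\alpha_v+\delta_v-\gamma_v}$.

**Lemma 2** *If $0<\mathrm{cost}(H)<\infty$, some labeling with $1\le L\le4|V|+1$ has $W/N^L=e^{-\mathrm{cost}(H)}$. If $\mathrm{cost}(H)=\infty$, some labeling with $L=1$ and $\beta=\gamma$ has $W<N$.*

**Proof:** Give the source potential $0$ and the sink potential $L$. By duality for minimum-cost flows [1], the cost is the maximum, over integer potentials, of

$$L\log N-\sum_v\big[(\beta_v-\alpha_v)^++(\delta_v-\gamma_v)^+\big]\log d_v,$$

subject to the potential rising along each edge of infinite capacity by at most the cost of that edge.

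Truncate the potentials to $[0,L]$. Replace $\alpha_v$ by $\min(\alpha_v,\beta_v)$ and $\delta_v$ by $\max(\gamma_v,\delta_v)$. This preserves optimality and gives a labeling.

Suppose that a value $l$ with $0<l<L$ is unused. The nodes below $l$ form a cut that no edge of infinite capacity leaves. Its capacity is at least $\log N$, since a full flow exists. Lowering all potentials above $l$ by one therefore preserves optimality. Repeating this bounds $L$.

If there is no full flow, apply the same normalization to the $0/1$ potentials of a cut of capacity less than $\log N$. □

### 6.3 Chain Lemma

A labeling turns every model into a Markov chain that leads from the instruments to the causes.

**Lemma 3** *Given a labeling with $L\ge1$, every $b$-balanced model on $H$ has $\sigma^2\le2^{L+1}b\,W/N^L$. If $L=1$ and $\beta=\gamma$, then in every model $P(z,x_S)$ has rank at most $W$.*

**Proof:** Put $V_l=\{v:\alpha_v\le l\le\delta_v\}$. Then $Z\subseteq V_0$ and $S\subseteq V_L$. Say that $v$ is *at level $l$* if $\beta_v=\gamma_v=l$, and *in gap $l$* if $\beta_v=l$ and $\gamma_v=l-1$.

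Let $u$ be $v$ or a parent of $v$. If $v$ is at level $l$, then $u\in V_l$. If $v$ is in gap $l$, then either $u\in V_{l-1}\cup V_l$, or $\alpha_u=l$ and $\delta_u=l-1$. In the second case $u$ belongs to none of the sets $V_0,\dots,V_L$, and $u$ and all its children are in gap $l$. Call such a node internal.

Let $\phi_l(a)$ be the product of the tables of the nodes at level $l$, as a function of the state $a$ of $V_l$. Let $\psi_l(a,a')$ be the product of the tables in gap $l$, summed over its internal nodes. Set it to zero when $a$ and $a'$ disagree on $V_{l-1}\cap V_l$. Then $0\le\psi_l\le1$.

Each variable belongs to an interval of the sets $V_l$, so the joint law of $(V_0,\dots,V_L)$ is $\prod_l\phi_l\prod_l\psi_l$. Summing in reverse topological order gives

$$w_l:=\sum_a\phi_l(a)=\prod_{v\in V_l\text{ not at level }l}d_v,\qquad\text{and hence}\qquad\prod_{l=0}^Lw_l=W.$$

If $L=1$ and $\beta=\gamma$, the law factors through $V_0\cap V_1$, which has $W$ states. This proves the rank bound.

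For the first claim, define $u_L=1$ and $u_{l-1}(a)=\sum_{a'}\psi_l(a,a')u_l(a')\phi_l(a')$. Let $A_l:L^2(\phi_l)\to L^2(\phi_{l-1})$ have kernel

$$u_{l-1}(a)^{-1/2}\,\psi_l(a,a')\,u_l(a')^{1/2},$$

read as zero when $u_{l-1}(a)=0$. The law of $V_0$ is $\phi_0u_0$, and the inner factors cancel in a product, so

$$\|A_1\cdots A_Lf\|^2=E\big[E[f\mid V_0]^2\big]\ge E\big[E[f\mid Z]^2\big].$$

Since $\psi_l^2\le\psi_l$, the squared Hilbert–Schmidt norm of $A_l$ is at most $w_{l-1}$. The product of its $n$ largest squared singular values is thus at most $(w_{l-1}/n)^n$. Such products are submultiplicative [12]. Hence the $n$-th squared singular value of $A_1\cdots A_L$ is at most $w_0\cdots w_{L-1}/n^L$.

Let $n\ge N/2$ be the number of states of $S$ whose $\phi_L$-mass is at most $2w_L/N$. Functions supported on these states satisfy $\|f\|^2_{\phi_L}\le2bw_LE[f^2]$. They form a space of dimension $n$. By the Courant–Fischer theorem, some nonzero $f$ in it has

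$$\|A_1\cdots A_Lf\|^2\le2bWn^{-L}E[f^2].\qquad\square$$

### 6.4 Path Lemmas

For the rest of this section, assume $X\cap Z=\emptyset$ and $\mathrm{cost}(H)<\infty$. Fix a prime $p$ with $2^k+1<p<2^{k+2}$, and let $\mathbb F$ be the field with $p$ elements. Put

$$c_v=\lceil\log_pd_v\rceil\ \text{ for carriers},\qquad c_i=\lfloor\log_p(d_i/2)\rfloor\ \text{ for causes},\qquad n=\sum_{i\in S}c_i.$$

Thus $d_i/(2p)<p^{c_i}\le d_i/2$.

**Lemma 4** *With capacities $c_v$, the network has a flow of value $n$. The least cost $j$ of such a flow satisfies $p^j\le p^{2k}e^{\mathrm{cost}(H)}$.*

**Proof:** Take an optimal full flow, with logarithms to base $p$. Treat the causes one at a time, cancelling flow cycles before each step.

For cause $i$, let $\Delta=\log_pd_i-c_i<2$. Let $\tau\in[0,\Delta]$ be the amount by which the flow on $i_\alpha\to i_\beta$ exceeds $c_i$. Remove $\tau$ units along paths from the source that end with this edge. Restore conservation by diverting $\tau$ units from $i_\gamma\to i_\delta\to$ sink to $i_\gamma\to i_\beta$. Then remove $\Delta-\tau$ further units along whole paths that reach the sink from $i_\delta$.

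Now $i$ delivers exactly $c_i$ units and respects its new capacities. No flow has increased on an edge of finite capacity, and the cost has increased by less than 2. □

A *linear code* on $H$ consists of independent uniform symbols $\xi\in\mathbb F^{n+j}$, each held by one node, and a *payload* $y_v\in\mathbb F^{c_v}$ for each node. The payload is a linear function of the node's own symbols and its parents' payloads. A root cause $i$ holds $c_i$ symbols, and these form its payload. To *clamp* the causes is to let their children read fixed vectors in place of their payloads.

**Lemma 5** *There are a linear code, a list $\zeta$ of $n$ payload coordinates of instruments, and $j$ pairs $(s_a,t_a)$ of payload coordinates, each pair belonging to parents of a single node, such that:*

*(a) $\xi\mapsto(\zeta,s)$ is bijective;*

*(b) $\xi\mapsto(y_S,t)$ is bijective, with or without clamping;*

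*(c) $\zeta$ remains uniform when the payloads of any set of causes are replaced by independent uniform vectors.*

**Proof:** Take an optimal integer flow in Lemma 4. It does not use both the top edge and the collider edge of one node. Removing the collider edges leaves $n+j$ unit paths, each of which is a trek. Of their left ends, $n$ are at instruments and $j$ at parents of colliders. Of their right ends, $n$ are at causes and $j$ at parents of colliders.

Give each trek a symbol, held by its top. At each node, assign distinct coordinates to the left paths through it, and likewise to the right paths. At a root cause, each trek uses the coordinate of its own symbol. The ends define $\zeta$, $s$ and $t$, where the ends at each collider are paired arbitrarily.

Following [13], regard the coefficients of the code as indeterminates. Each requirement is then the nonvanishing of a minor, and none of these minors is identically zero:

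- For (a), use coefficient 1 along the left paths and 0 elsewhere.
- For (b) with clamping, do the same along the right paths, which never leave a cause.
- For (c), start each left path to an instrument at the last replaced cause on it, if there is one.

There are at most $2^k+1$ minors. Each has degree at most one in each indeterminate, because a single coefficient enters the transfer matrix as a term of rank one. Their product has individual degrees less than $p$, so it is nonzero at some point over $\mathbb F$.

Finally, the unclamped code outputs $(y,t)$ exactly when the code clamped at $y$ does. This gives the rest of (b). □

### 6.5 Collider Lemma

The next lemma generalizes the Hadamard matrix of Section 4. The use of inner products to spread dependence evenly is familiar from randomness extraction [7]. Let $\omega=e^{2\pi\sqrt{-1}/p}$. From now on, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution.

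**Lemma 6** *There is a quadratic form $Q=\sum_vQ_v$, with $Q_v$ a function of the payloads of the parents of $v$, such that*

$$RF(\zeta):=E\big[\omega^{Q}F(y_S)\mid\zeta\big]\qquad\text{satisfies}\qquad\|RF\|^2=p^{-j}\|F\|^2$$

*for every function $F$ on $\mathbb F^n$. Roots have $Q_v=0$.*

**Proof:** The spaces $D_1=\ker\zeta$ and $D_2=\ker y_S$ have dimension $j$. By Lemma 5, $s$ gives coordinates on $D_1$ and $t$ gives coordinates on $D_2$.

The $3j$ linear forms $s_a,t_a,s_a+t_a$ define two matroids, by restriction to $D_1$ and to $D_2$. Let $r_1,r_2$ be their rank functions. By the matroid intersection theorem [9], the largest common independent set has size $\min_A\,[r_1(A)+r_2(A^c)]$. For each $a$, one of $A$ and $A^c$ contains two of the three forms, and so spans both $s_a$ and $t_a$. The minimum is therefore at least $j$.

Let $\ell_1,\dots,\ell_j$ be a common basis, and put $Q=\sum_a\ell_a^2$. Its bilinear form $B(\eta,\eta')=2\sum_a\ell_a(\eta)\ell_a(\eta')$ is nondegenerate on $D_1\times D_2$. Now

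$$\|RF\|^2=E_{\xi,\ \eta\in D_1}\Big[\omega^{Q(\xi+\eta)-Q(\xi)}F(y_S(\xi+\eta))\,\overline{F(y_S(\xi))}\Big].$$

Shifting $\xi$ by $\eta'\in D_2$ multiplies the integrand by $\omega^{B(\eta,\eta')}$. So only $\eta=0$ contributes, and it has probability $p^{-j}$. □

## 7 Proof of Theorem 1

### 7.1 Parts (i) and (ii)

Choose $T$ attaining $\kappa$. If $\kappa=\infty$, Lemmas 2 and 3 show that $G_T$ has no complete model. By Lemma 1, neither does $G$.

If $0<\kappa<\infty$, the same three lemmas give (ii) for sizes $d$. Passing to $d^+$ leaves $N$ unchanged and multiplies the weight of the labeling by at most $K^{2L|V|}$. If $\kappa=0$, part (ii) follows from $\sigma^2\le1$.

### 7.2 Notation

For (iii), we may assume $X\cap Z=\emptyset$. Indeed, replace each instrument $i\in X\cap Z$ by a new carrier of size $d_i$ whose only parent is $i$. This changes neither the reductions nor $\kappa$. The new instruments are random functions of the old ones, so the old ones are at least as strong.

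We must combine the codes for all $T$ in one model, without giving the causes extra states. Cover the states of each cause $i$ by at most $2p$ *windows* of size $p^{c_i}$, and identify each window with $\mathbb F^{c_i}$. A *mode* consists of a set $T\subseteq X$ and a window for each cause of $G_T$. There are $M\le(4p)^k$ modes. Each uses the code and quadratic form of its diagram $G_T$.

For each mode, make the following further choices. Give every carrier $v\notin Z$ of $G_T$ a child $\mathrm{next}(v)$ in $G_T$. Following these children leads to an instrument or to a linked cause. This divides the linked nodes into *classes*: class $0$ contains $Z$ and the carriers that lead to it, and class $i$ contains the linked cause $i$ and the carriers that lead to it.

Since these nodes are linked, the classes are connected by arrows with carrier tails. Choose at most $k$ such *key arrows* that form a spanning tree on the classes. Each key arrow $e$ has a uniform *key* $r_e\in\mathbb F$, drawn by its tail. Define *checksums* by

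$$\theta_v=Q_v+\sum_{u:\,\mathrm{next}(u)=v}\theta_u+\sum_{e\text{ into }v}r_e-\sum_{e\text{ out of }v}r_e,\qquad\theta_0=\sum_{v\in Z}\theta_v.$$

The checksum $\theta_0$ or $\theta_i$ of a class is the sum of its terms $Q_v$ and its signed keys. Consequently

$$\theta_0+\sum_{i\text{ linked cause}}\theta_i=Q.\tag{3}$$

### 7.3 The Model

Every node draws its symbols and keys independently for each mode. Every carrier $v$ also draws a uniform mode $\mu_v$.

A node is *ready* for mode $m$ if it is linked in that mode's diagram, all its carrier parents display $m$, and all its cause parents lie in their windows. A ready node can compute its payload and checksum. It reads the state of a cause parent as that parent's payload.

A carrier that is ready for $\mu_v$ *displays* this mode, together with its payload, checksum and keys. Otherwise it takes a blank state. This needs at most $1+Mp^{c_v+k+1}\le Kd_v$ states, where

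$$K=2(4p)^kp^{k+2}.$$

Unused states are read as blank.

Cause $i$ takes the state $x_i$ with probability equal to the average, over its own symbols, of

$$q_i=\frac1{d_i}+\varepsilon\sum_m\mathbf 1[i\text{ ready for }m,\ \theta_i=0]\,\big(\mathbf 1[x_i=y_i]-\nu_i(x_i)\big).\tag{4}$$

Inside the sum, all quantities refer to mode $m$, and $y_i$ is regarded as a state in the window. The distribution $\nu_i$ is uniform on all states if $i$ is childless in $G_T$, and uniform outside the window otherwise. Since $\nu_i\le2/d_i$, Eq. (4) defines a table whenever $\varepsilon\le1/(2M)$.

Let $E_x$ denote expectation over all draws when the children of the causes read the fixed state $x$. The factorization of the model says that

$$E[g(Z)f(X)]=\sum_xf(x)\,E_x\Big[g(Z)\prod_iq_i\Big].\tag{5}$$

We expand the product by choosing, for each cause, either the constant term of (4) or one mode.

Given $x$ and $\mu=(\mu_v)$, readiness is determined, and factors belonging to different modes are independent. Within one mode, the computed payloads of the ready causes are jointly uniform, by Lemma 5(b). So each nonconstant choice contributes a factor of at most $(2p+2)\varepsilon/d_i$ to the absolute expectation of a term. For every $A\subseteq X$, it follows that

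$$E_x\Big[\prod_{i\in A}q_i\ \Big|\ \mu\Big]=\frac{1+O(\varepsilon)}{d(A)}.\tag{6}$$

Here and below, the constant in $O(\varepsilon)$ depends only on $k$. In particular, the model is 2-balanced for small $\varepsilon$.

### 7.4 Basic Linear Equations

Fix a mode $m$, with diagram $G_T$ and causes $S$. For a function $h$ on $\mathbb F^n$, define a function of the instruments by

$$g_h(Z)=\mathbf 1[\text{all instruments display }m]\ \omega^{\theta_0}\,h(\zeta).$$

Let $E_i$ denote uniform averaging over cause $i$, and let $\Pi_T$ be the orthogonal projection

$$\Pi_T=\prod_{i\in X\setminus S}E_i\prod_{i\in S\text{ childless in }G_T}(I-E_i).$$

**Lemma 7** *There are a function $\rho(x)=1+O(\varepsilon)$ and a number $\lambda\ge M^{-|V|}(\varepsilon/2p)^k$ such that, for all $f$ and $h$,*

$$E[g_h(Z)f(X)]=\lambda\,p^{-n}\sum_\zeta h(\zeta)\,RF_m(\zeta),$$

*where $F_m$ is the restriction of $\Pi_T(\rho f)$ to the product of the windows.*

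**Proof:** In (5), expand the factors of the linked causes. Fix $x$, $\mu$ and a term that is not identically zero. Call class $0$ active, and call class $i$ active if the term chooses mode $m$ for $i$. Every carrier in an active class must display $m$. The term depends on the keys of mode $m$ only through

$$\omega^{\theta_0}\prod_{i\text{ active}}\mathbf 1[\theta_i=0].$$

Suppose that some class is inactive, and take one nearest to class $0$ in the tree. Shift the keys on the path between them by $\pm1$, so that $\theta_0$ increases by one and the checksums of the intermediate classes are unchanged. This multiplies the term by $\omega$ and preserves the distribution of the keys. So the term has expectation zero.

Only the term in which all classes are active remains. Its readiness conditions say exactly that all carriers of $G_T$ have $\mu_v=m$, and that all causes with a child in $G_T$ lie in their windows. For these causes the term $\nu_i$ vanishes. Every root cause has a child in $G_T$, since otherwise no flow could reach it.

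Because the key arrows form a tree, the checksums of the linked causes are a bijective affine function of the keys. Averaging over the keys gives a factor $1/p$ for each linked cause and, by (3), replaces $\theta_0$ by $Q$.

The factors $q_i$ of the causes that are unlinked or absent in $G_T$ use no symbols or keys of mode $m$. Condition on $\mu_v=m$ for the carriers of $G_T$. By (6), the product of these factors then has expectation $\rho(x)\prod d_i^{-1}$, with $\rho=1+O(\varepsilon)$.

Now sum $\rho f$ over $x$, distinguishing four kinds of causes:

- A cause outside $S$ is averaged out.
- A childless cause is read by no node of the code. Its factor applies $I-E_i$ and then evaluates at $y_i$.
- Any other linked cause is set equal to $y_i$, which removes its clamping.
- A root cause ranges over its window. It supplies its uniform symbols and a factor $p^{c_i}/d_i\ge1/(2p)$.

The result is $\lambda E_\xi[h(\zeta)\omega^QF_m(y_S)]$, with $\lambda$ as claimed. □

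**Lemma 8** $E|g_h(Z)|^2\le\big(2p(M+1)\big)^k\|h\|^2$.

**Proof:** Apply (5) to $|g_h|^2$ and $f=1$. Use the bound

$$q_i\le\frac1{d_i}+\sum_{m'}\mathbf 1[i\text{ ready for }m',\ x_i=y_i]$$

and expand into $(M+1)^k$ terms. In one term, let $J$ be the set of causes assigned to mode $m$. As in (6), the other factors contribute at most $\prod_{i\notin J}2p/d_i$.

The term vanishes unless every cause that is read in computing $\zeta$ and $y_J$ lies in its window. Summing over $x$ therefore bounds it by $(2p)^kE|h(\zeta)|^2$, where the expectation is taken in the code with the payloads of the causes outside $J$ replaced by independent uniform vectors. By Lemma 5(c), this expectation is $\|h\|^2$. □

### 7.5 Identification of $f$

Write $\Delta(f)^2=E\big[E[f\mid Z]^2\big]$. Take $h=\overline{RF_m}$ in Lemma 7. The Cauchy–Schwarz inequality and Lemma 8 give

$$\lambda\|RF_m\|\le\big(2p(M+1)\big)^{k/2}\Delta(f).$$

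By Lemmas 6 and 4,

$$\|F_m\|\le C_1e^{\kappa/2}\Delta(f),\tag{7}$$

where $C_1$ depends only on $G$ and $\varepsilon$.

Decompose $f=\sum_Tf_T$, where $f_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,f$. The childless causes of $G_T$ belong to $T$, and $T\subseteq S$. Hence $\|f_T\|\le\|\Pi_Tf\|$.

The products of windows cover all states of $S$, and $\|\Pi_T(\rho f)-\Pi_Tf\|=O(\varepsilon)\|f\|$ in each mode. Therefore

$$\|f\|\le\sum_T\|\Pi_Tf\|\le\sum_m\big(\|F_m\|+O(\varepsilon)\|f\|\big).$$

Choose $\varepsilon$, depending only on $k$, so that the model is 2-balanced and the error terms total at most $\|f\|/2$. Then (7) gives

$$E[f^2]\le2\|f\|^2\le8M^2C_1^2\,e^{\kappa}\,\Delta(f)^2.$$

This is the bound in (iii). The model is complete, so almost every model with sizes $d^+$ is complete. □

### 7.6 Proof of Corollary 1

If $\kappa_0<\infty$, apply (ii) and (iii). If $\kappa_0=\infty$, the labeling of Lemma 2 has weight $d^a$ for some $a<|S|$. With the enlarged sizes its weight is at most $(Kd)^a<d^{|S|}$. Lemmas 1 and 3 then exclude completeness.

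If $\kappa_0=0$, an integer flow of cost zero for $G_X$ gives the required treks. Conversely, such treks give a full flow of cost zero in $G$. We show that both reductions preserve this property.

For (R1), discard the treks that end at deleted causes.

For (R2), consider the network nodes $v_\beta,v_\gamma$ of all unlinked nodes, together with $v_\alpha,v_\delta$ of the unlinked carriers. Flow enters this set only through the edges $i_\alpha\to i_\beta$ of the unlinked causes. It leaves through the saturated edges $i_\gamma\to i_\delta$ of the same causes. So the entering edges are saturated and no other flow leaves. We may replace all flow inside the set by flow on the edges $i_\beta\to i_\gamma$, which survive the reduction. □

## 8 Conclusion

For finite domains, a causal diagram determines up to constant factors both whether instruments can identify an arbitrary outcome equation and how strong they can be. The paths of an instrumental set carry identifying information at no cost. Paths with colliders carry it too, at a cost that no choice of mechanisms avoids.

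The result has three limitations. It concerns identification from the moment condition (1), and stronger assumptions on the error may identify more. The upper bound on strength holds for all balanced models, but the matching models are specially constructed, and typical ones can be weaker. Finally, our value of $K$ is large, so for small domains outside the setting of Proposition 1 a gap remains between (i) and (iii). We have not treated continuous variables.

## Appendix

**Proof of Proposition 1:** (a) The conditional expectation of a function of $T$ depends only on $Z_T$, so the inequalities are necessary.

For sufficiency, let $\mathcal M$ be the linear span of the matrices $P(x\mid z)$ of models in which $U$ is constant. Its dimension is at most $d_U$, so $U$ can produce every convex combination of a basis chosen from these matrices. A nonzero homogeneous polynomial does not vanish on the whole simplex. It thus suffices to find a matrix of full column rank in $\mathcal M$. By multilinearity, we may use signed tables that sum to zero for each parent configuration.

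Number the states from $0$. Fix a state $x$, let $T=\{i:x_i\ne0\}$ be its support, and fix a state $z$ of $Z_T$. Let $A$ consist of $T$ and its ancestors other than $U$. Give each $v\in A$ a target $a_v$, agreeing with $x$ on causes and with $z$ on instruments. Choose $a'_v\neq a_v$, with $a'_v=0$ for $v\in T$. Give each $v\in A\setminus Z$ the signed table

$$\mathbf 1[\text{all parents other than }U\text{ are at their targets}]\ \big(\mathbf 1[v=a_v]-\mathbf 1[v=a'_v]\big).$$

Set the remaining nodes outside $Z$ to $0$.

The resulting matrix is the outer product of $\mathbf 1[Z_T=z]$ with a vector $w_x$. This vector is the unit vector at $x$ plus a combination of unit vectors at states of smaller support. So the $w_x$ form a basis. Moreover, $\mathcal M$ contains $\sum_xg_xw_x^{\top}$ for arbitrary functions $g_x$ of $Z_{\mathrm{supp}(x)}$.

The functions $\prod_{v\in\mathrm{supp}(z)}\mathbf 1[v=z_v]$, as $z$ ranges over the states of $Z$, are linearly independent. It remains to find an injection $x\mapsto z$ with $\mathrm{supp}(z)\subseteq Z_{\mathrm{supp}(x)}$.

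By the max-flow min-cut theorem, there are numbers $t_{iv}\ge0$, for $i\in X$ and $v\in Z_{\{i\}}$, with

$$\sum_vt_{iv}=\log d_i,\qquad\sum_it_{iv}\le\log d_v.$$

Give each set of such pairs the weight $\prod(e^{t_{iv}}-1)$. The sets whose causes are exactly $T$ have total weight $\prod_{i\in T}(d_i-1)$, which is the number of states $x$ with support $T$. The sets whose instruments are exactly $Z'$ have total weight at most $\prod_{v\in Z'}(d_v-1)$, which is the number of states $z$ with support $Z'$. Every set of pairs has $Z'\subseteq Z_T$. Summing over any family of supports $T$ verifies Hall's marriage condition, and the injection exists.

(b) After (R1), every remaining cause $i$ is linked by a path $v\to w\leftarrow U\to i$ with $v\in Z$, or directly by $v\to i$. Hence (R2) deletes nothing.

Let $S$ be the set of causes of $G_T$, and let $r(S)$ be the largest number of disjoint directed paths from $Z$ to $S$. Stop each of these paths at its first cause. At least $|S|-r(S)$ instruments in $Z_S$ are unused. Join them to the remaining causes by walks $v\to w\leftarrow U\to i$, each with one collider. This gives a full flow of cost

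$$(|S|-r(S))\log d\le(k-r)\log d.$$

For $T=X$, flow without colliders follows directed paths and so has value at most $r\log d$. The rest costs at least $(k-r)\log d$. □
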